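# A Monotonicity Proof of the Approximation Bound for Uncertainty-Aware Network Provisioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bi and Tang showed that a second-order cone program approximates chance-constrained network provisioning within a ratio of two normal quantiles. Their setting has Gaussian demands with nonnegative means, nonnegative link prices, and a violation probability below 1/2. In the same setting, we obtain their theorem from one chain of inequalities: once the capacities are eliminated, it reduces to the evident monotonicity of a function of one variable. We also replace their estimates for the growth of the ratio by the classical comparison of a square with two discs. A path network shows that the ratio cannot be improved.**

## I. Introduction

An operator facing random traffic wants the cheapest link capacities that keep the probability of any overload below a level $\epsilon$. This constraint couples all $L$ links. A standard remedy, the Bonferroni approximation [2], gives each link its own budget $\epsilon/L$. For Gaussian traffic, Bi and Tang [1, Theorem 1] proved that this raises the cost by at most the ratio of the upper normal quantiles at levels $\epsilon/L$ and $\epsilon$.

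Earlier cost guarantees related to ours are of two kinds. Those of the first kind hold at a fixed risk level. Bi and Tang take an optimal solution, standardize its link loads, enlarge its capacities, and verify that the result is feasible for the approximation. Guarantees for chance-constrained covering problems appear in [3], [4].

Those of the second kind are asymptotic. Deo and Murthy [5] show that, for light-tailed uncertainty and under regularity conditions, the relative loss of the Bonferroni approximation vanishes as $\epsilon\to0$. Choi *et al.* [6] compare feasible sets at different small risk levels by scaling the decision. Neither result gives the bound of [1] at a prescribed $\epsilon$, and the original proof is the only one we know.

In this paper, we compare optimal values directly. Eliminating the capacities gives an explicit formula for the cost under per-link constraints, and the bound can be read off from it. No optimal solution is selected, no enlarged solution is constructed or verified, and links with zero variance are covered. The proof in [1] is already short, and ours rests on the same basic facts: the union bound, the Gaussian quantile formula, and the nonnegativity of mean traffic. For the theorem itself, the saving is therefore one of steps rather than ingredients. The saving is larger for the accompanying growth estimate, where the Mills-ratio bounds used in [1] are no longer needed.

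Section II fixes the model, and Section III states the two optimization problems. Section IV proves the theorem and the growth estimate. Section V gives an example on which the theorem is tight.

## II. Network and Traffic Model

The model is that of [1]. There are $L$ links, $N$ demands and $Q$ scenarios. Demand $i$ has $K^i\ge1$ paths, and $R^i_{lk}\in\{0,1\}$ indicates whether its path $k$ uses link $l$. A *routing* $\alpha$ consists of split ratios

$$\alpha^i_{k,q}\ge0,\qquad \sum_{k=1}^{K^i}\alpha^i_{k,q}=1,\quad\forall i,q.$$

In scenario $q$, the volumes $D^i_q$ are independent Gaussian variables with means $d_{i,q}\ge0$ and variances $\sigma_{i,q}^2$. The load

$$Y_{l,q}=\sum_{i,k}R^i_{lk}\alpha^i_{k,q}D^i_q$$

on link $l$ is then Gaussian, with mean and standard deviation

$$y_{l,q}=\sum_{i,k}R^i_{lk}\alpha^i_{k,q}d_{i,q}\ge0,\qquad s_{l,q}=\sqrt{\sum_i\Big(\sum_kR^i_{lk}\alpha^i_{k,q}\Big)^2\sigma_{i,q}^2}.$$

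Both depend on the routing but not on the capacities.

Link $l$ has capacity $c_l$ and unit price $p_l\ge0$. Write $f(x)=\Pr(X>x)$ for a standard normal $X$, fix $0<\epsilon<1/2$, and set

$$A=\frac1{f^{-1}(\epsilon/L)},\qquad A'=\frac1{f^{-1}(\epsilon)},$$

so that $0<A\le A'$. The restriction on $\epsilon$ is implicit in [1], since $A'$ is otherwise undefined or negative.

## III. Stochastic Network Optimization

### A. The Provisioning Problem

Let opt denote the optimal value, over capacities $c$ and routings $\alpha$, of

$$\begin{aligned}\min\quad&\sum_{l=1}^Lp_lc_l\\ \text{s.t.}\quad&\Pr\Big(\bigcup_{l=1}^L\{Y_{l,q}>c_l\}\Big)\le\epsilon,\quad\forall q.\end{aligned}\tag{1}$$

This is problem (3) of [1].

### B. The Cone Approximation

For $t>0$, consider the constraints

$$t\,y_{l,q}+s_{l,q}\le t\,c_l,\quad\forall l,q.\tag{$C_t$}$$

Let sol denote the optimal value when $(C_A)$ replaces the constraints of (1). This is problem (6) of [1], where $(C_A)$ is written as the pair $s_{l,q}^2\le A^2(c_l-y_{l,q})^2$ and $y_{l,q}\le c_l$.

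These constraints are the usual deterministic form of individual Gaussian chance constraints [7]:

$$(C_t)\iff\Pr(Y_{l,q}>c_l)\le f(1/t),\quad\forall l,q.\tag{2}$$

Indeed, if $s_{l,q}>0$, the probability equals $f((c_l-y_{l,q})/s_{l,q})$, and $f$ is strictly decreasing. If $s_{l,q}=0$, both conditions say that $y_{l,q}\le c_l$.

## IV. Performance of the Approximate Solution

*Theorem 1 (Bi and Tang [1]):* For the Gaussian model of Section II, with nonnegative means and prices and $0<\epsilon<1/2$,

$$\mathrm{opt}\le\mathrm{sol}\le\frac{A'}{A}\,\mathrm{opt}.$$

*Proof:* Taking each $c_l$ as small as $(C_t)$ permits shows that the optimal cost under $(C_t)$ is $H(t)/t$, where

$$H(t)=\inf_\alpha\sum_{l=1}^Lp_l\max_q\,(t\,y_{l,q}+s_{l,q}).$$

The function $H$ is nondecreasing because $p_l,y_{l,q}\ge0$. The probability of a union lies between the maximum and the sum of the individual probabilities. By (2), therefore, $(C_A)$ implies the constraints of (1), which imply $(C_{A'})$. Hence

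$$\mathrm{opt}\le\mathrm{sol}=\frac{H(A)}{A}\le\frac{H(A')}{A}\le\frac{A'}{A}\,\mathrm{opt}.\qquad∎$$

Bracketing a joint chance constraint by elementary probability bounds is standard; see, for example, [8]. The monotonicity of $H$ takes over the role of the capacity enlargement in [1].

It remains to see how fast $A'/A$ grows with $L$. One classical inequality supplies both of the quantile estimates needed. It comes from the textbook evaluation of the Gaussian integral, and a refinement can be found in Pólya [9].

*Lemma 2:* For $x>0$,

$$e^{-x^2}\le4f(x)\big(1-f(x)\big)\le e^{-x^2/2}.$$

*Proof:* A standard normal point in the plane misses the square $[-x,x]^2$ with probability $1-(1-2f(x))^2$, which is the middle term. In polar coordinates, it misses the centered disc of radius $r$ with probability $\int_r^\infty ue^{-u^2/2}\,du=e^{-r^2/2}$. The square contains the disc of radius $x$ and lies in the disc of radius $\sqrt2\,x$. ∎

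*Corollary 3:* For $L\ge1$ and $0<\epsilon<1/2$, put $\lambda=-\log\big(4\epsilon(1-\epsilon)\big)>0$. Then

$$\frac{A'}{A}\le\sqrt{2\Big(1+\frac{\log L}{\lambda}\Big)}.$$

*Proof:* The left inequality of Lemma 2 at $x=1/A'$ gives $1/A'^2\ge\lambda$. The right inequality at $x=1/A$ gives

$$e^{-1/(2A^2)}\ge\frac{4\epsilon}{L}\Big(1-\frac\epsilon L\Big)\ge\frac{e^{-\lambda}}{L},$$

so $1/A^2\le2(\lambda+\log L)$. Divide the second estimate by the first. ∎

For $\epsilon\le1/16$ we have $\lambda\ge\log\frac1{4\epsilon}\ge\frac12\log\frac1\epsilon$, and therefore

$$\frac{A'}{A}=O\left(\sqrt{1+\frac{\log L}{\log(1/\epsilon)}}\right)$$

with an absolute constant. This range includes the range $\epsilon<f(2)\approx0.023$ treated in [1]. The estimate is printed there without the term 1, and the two forms agree for fixed $\epsilon$ as $L\to\infty$. A bound uniform in both parameters needs that term, because $A'/A\ge1$.

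## V. Numerical Example

Perfectly correlated constraints are a known bad case for the union bound; see, for example, [10]. Here they show that neither constant in Theorem 1 can be improved, for any $L\ge1$ and any $0<\epsilon<1/2$.

Take one scenario and one demand $D$, whose only path uses all $L$ links. Let every price be 1, and let $D$ have mean 1 and variance $a>0$, so that $a$ is the peakedness parameter of [1]. Some link is overloaded exactly when $D>\min_lc_l$. The constraint of (1) thus reads $c_l\ge1+\sqrt a/A'$ for all $l$, whereas $(C_A)$ reads $c_l\ge1+\sqrt a/A$ for all $l$. Consequently,

$$\frac{\mathrm{sol}}{\mathrm{opt}}=\frac{1+\sqrt a/A}{1+\sqrt a/A'}.$$

This tends to 1 as $a\to0$ and to $A'/A$ as $a\to\infty$.

For $L=20$ and $\epsilon=0.01$, we have $1/A'\approx2.326$ and $1/A\approx3.291$, so Theorem 1 guarantees a ratio of at most about 1.41. At the peakedness values $a=0.25$ and $a=4$ used in the experiments of [1], the path already has ratios of about 1.22 and 1.34. A smaller guarantee for this approximation would have to use more than $L$ and $\epsilon$, such as the topology or the size of the fluctuations relative to the mean traffic.
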